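\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nz}[1]{\|#1\|_{\mathbb{Z}}}

\begin{document}
\title[Tracking with singular memory]{Tracking problem of an evolution equation with singular memory: a rank condition and the arithmetic of the cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
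\keywords{Tracking controllability, singular kernel, resolvent family, rank condition, cost of control, small divisors}
\subjclass[2020]{93B05, 45K05, 35R09, 30E05}

\begin{abstract}
We ask whether the whole state of an evolution equation with memory kernel $\kappa(t)=\alpha e^{-\beta t}t^{\nu-1}/\Gamma(\nu)$, where $\alpha>0$, $\beta\ge0$ and $0<\nu<1$, can be made to follow an arbitrary curve approximately on a window $[\tau,T]$ with $\tau>0$. For an invertible sectorial operator with compact resolvent on a Banach space and an integrably bounded nonlinearity, this is possible if and only if a Kalman-type rank condition holds. The length of the condition is determined by the denominator of $\nu$. We then consider the linear heat equation with this memory on a smooth bounded domain, controlled from a non-dense open set. We bound the cost of tracking $\mathrm H^1$ targets in $\mathrm L^2$ from above and below in terms of the rational approximations of $\nu$. The bounds agree up to a constant factor in the accuracy and a logarithmic factor in the exponent. For almost every $\nu$, accuracy $\varepsilon$ costs $\exp(\varepsilon^{-3+o(1)})$, and every larger exponent occurs, as an upper limit, for some irrational $\nu$. For $\nu=p/q$ in lowest terms and bounded away from zero, the best attainable accuracy is comparable to $1/q$.
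\end{abstract}
\maketitle

\section{Introduction}\label{intro}
This paper concerns the control system
\begin{equation}\label{SEq}
\left\{
\begin{aligned}
w'(t)&=\A w(t)+\int_0^t\kappa(t-s)\A w(s)\dd s+\B u(t)+f(t,w(t)),\quad t\in(0,T],\\
w(0)&=\zeta.
\end{aligned}
\right.
\end{equation}
Here $\A$ is a sectorial operator on a Banach space $\W$, the control $u$ takes values in a Banach space $\UU$, the operator $\B:\UU\to\W$ is bounded, and
$$\kappa(t)=\alpha e^{-\beta t}\frac{t^{\nu-1}}{\Gamma(\nu)},\qquad \alpha>0,\quad\beta\ge0,\quad0<\nu<1.$$
When $\A$ is the Laplacian, \eqref{SEq} is the Coleman--Gurtin model of heat conduction \cite{CG} with a weakly singular relaxation function. Kernels of this form are also used in viscoelasticity \cite{Pr}.

The control theory of such equations has mostly dealt with the state at one instant. Approximate controllability of the linear heat equation with memory was proved in \cite{BI,HP} for regular kernels and by Pandolfi \cite{Pa} for singular ones. Null controllability from a fixed region fails in general \cite{GI,HP,Pa,SV}, which has led to the use of moving controls \cite{CZZ}; see also the survey \cite{CCEM}. Arora and Ponce \cite{AP} studied the semilinear system \eqref{SEq}. They showed that approximate controllability passes from the linear part to \eqref{SEq} when $f$ is integrably bounded, and they gave a sufficient rank condition. In their results, as in \cite{Pa}, the system inherits a property of the equation without memory, and the value of $\nu$ plays no role.

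We show that singular memory can produce much more controllability than the equation without memory has. Fix a window $I=[\tau,T]$ with $0<\tau<T$. We ask that $w(t)$ stay close to a prescribed curve $y(t)$ for all $t\in I$. For the classical heat equation with a localized control this is impossible, since the state solves the heat equation outside the control region. Accordingly, tracking results for parabolic equations such as \cite{ABM,BZ} concern traces or fluxes of the state.

For \eqref{SEq} the answer depends on the arithmetic of $\nu$. Let $q$ be the denominator of $\nu$, with $q=\infty$ if $\nu$ is irrational. Assume that $\A$ is invertible with compact resolvent and that $f$ is an integrably bounded Carath\'eodory function. We prove that every continuous curve can be tracked if and only if
$$\operatorname{Span}\{\A^{-j}\B\UU: j\in\mathbb N,\ 1\le j\le q\}\ \text{ is dense in }\W.$$
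If the control is switched off before the window begins, $q$ is replaced by $q-1$ (Theorems \ref{thmlin} and \ref{thmsemi}).

Our main result, Theorem \ref{thmcost}, is quantitative. It concerns the linear Dirichlet heat equation with the kernel $\kappa$ on a smooth bounded domain of any dimension, controlled from a non-dense open set. Let $\mathcal C(\varepsilon)$ be the size of the control needed to track, with $\mathrm L^2$ error $\varepsilon$, every target in the unit ball of a space-time $\mathrm H^1$ space. Write $\nz{x}$ for the distance from $x$ to the integers, and put
\begin{equation}\label{defX}
b_K=\max_{1\le k\le K}\frac1k\log\frac1{\nz{k\nu}},\qquad X_K=K^3+K^2b_K.
\end{equation}
For all large $K$ we prove that
$$\log\mathcal C(c/K)\ge cX_K,\qquad \log\mathcal C(C/K)\le X_K(\log X_K)^{C}.$$
These bounds give the growth exponent of the cost for every irrational order, and the order of the best accuracy for rational orders (Corollary \ref{corarith}).

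The closest earlier work that we know is on inverse problems. Janno and Kian \cite{JK} recovered sources in time-fractional diffusion equations from data taken after the source has stopped. Janno \cite{Ja} proved uniqueness of general space-time sources when the order is irrational. By duality, this is a qualitative tracking statement for that equation, and the idea of exploiting irrationality through the Laplace transform belongs to this line of work. Approximation of arbitrary functions by solutions of nonlocal equations is proved in \cite{CDV,DSV}, and its cost is studied in \cite{RS}. In those works the exterior data or the past history are freely prescribed, whereas our history must itself solve the equation outside the control region. To our knowledge, the finite rank condition and both cost bounds are new.

The upper bound rests on propagation of smallness from a transcendental curve in $\mathbb C^2$. Related estimates for polynomials are due to Coman and Poletsky \cite{CP}. The lower bound rests on interpolation with respect to the \emph{order} of a fractional derivative. It uses the oversampling effect known for polynomials bounded at equally spaced points \cite{CR,Ra}.

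Section \ref{Resolvent} recalls the resolvent family, Section \ref{Control} proves the rank condition, and Section \ref{Appl} treats the heat equation. Three auxiliary lemmas are placed in the appendix. We write $J=[0,T]$ and denote convolution in time by $*$. Real spaces are complexified when needed, and all pairings $\langle\cdot,\cdot\rangle$ are bilinear.

\section{Well-posedness and resolvent}\label{Resolvent}
The following assumption is in force throughout.
\begin{itemize}
\item[\textbf{\textit{(A)}}] The operator $\A$ generates a bounded analytic $C_0$-semigroup on $\W$, $0\in\rho(\A)$, and $\A^{-1}$ is compact.
\end{itemize}
We have $\widehat\kappa(\lambda)=\alpha(\lambda+\beta)^{-\nu}$. The resolvent family $\GG$ of \eqref{SEq} is determined by its Laplace transform
\begin{equation}\label{Ghat}
\widehat\GG(\lambda)=\big(\lambda-(1+\widehat\kappa(\lambda))\A\big)^{-1}=\frac z\lambda(z-\A)^{-1},\qquad z=\frac{\lambda}{1+\widehat\kappa(\lambda)}.
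\end{equation}

\begin{lem}\label{lemG}
The family $\GG$ exists and is strongly continuous on $[0,\infty)$. For some $\theta_0>0$ it extends holomorphically to $|\arg t|<\theta_0$, where $\|\GG(t)\|\le Ce^{C|t|}$. The operator $\GG(t)$ is compact for $t>0$. The constants are uniform for $\nu\in[\nu_0,1)$ if $\nu_0>0$.
\end{lem}
\begin{proof}
Choose $\theta_0$ so that $\|(z-\A)^{-1}\|\le C/|z|$ for $|\arg z|\le\pi/2+3\theta_0$. As $|\lambda|\to\infty$, $\widehat\kappa(\lambda)\to0$ uniformly in $\nu\ge\nu_0$. Hence there is $r_0$ such that
\begin{equation}\label{sect}
\|\lambda\widehat\GG(\lambda)\|+\|\A\widehat\GG(\lambda)\|\le C\quad\text{for }|\lambda|\ge r_0,\ |\arg\lambda|\le\pi/2+2\theta_0.
\end{equation}
The generation theorem for analytic resolvents \cite[Theorem 2.1]{Pr} now applies; see also \cite[Section 2]{AP}. It represents $\GG(t)$ as the inverse Laplace integral over the boundary of this region. The integral converges in operator norm and its integrand is compact.
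\end{proof}

For $u\in\mathrm L^2(J;\UU)$ we put $w_u=\GG*\B u$, and we extend $u$ and $w_u$ by zero to $t<0$. By \eqref{Ghat},
\begin{equation}\label{weak}
\A^{-1}w_u'-w_u-\kappa*w_u=\A^{-1}\B u
\end{equation}
in the sense of distributions on $(-\infty,T)$.

We shall use all the branches of $\widehat\kappa$. For $\sigma\in\mathbb C$ and $k\in\mathbb Z$, let
\begin{equation}\label{curve}
\lambda(\sigma)=e^\sigma-\beta,\qquad z(\sigma)=\frac{\lambda(\sigma)}{1+\alpha e^{-\nu\sigma}},\qquad z_k(\sigma)=z(\sigma+2\pi ik).
\end{equation}
For large real $\sigma$, the pair $(\lambda(\sigma),z(\sigma))$ is the pair $(\lambda,z)$ of \eqref{Ghat}. The function $\lambda(\sigma)$ has period $2\pi i$. On the other hand, if $\lambda(\sigma)\ne0$, then $z_k(\sigma)=z_l(\sigma)$ exactly when $(k-l)\nu\in\mathbb Z$.

On the nonlinearity we impose the conditions used in \cite{AP}.
\begin{itemize}
\item[\textbf{\textit{(F1)}}] The function $f:J\times\W\to\W$ is strongly measurable in $t$ for each $w$, and continuous in $w$ for a.e. $t$.
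\item[\textbf{\textit{(F2)}}] For some $\gamma\in\mathrm L^1(J)$, we have $\|f(t,w)\|\le\gamma(t)$ for a.e. $t$ and all $w$.
\end{itemize}
A \emph{mild solution} of \eqref{SEq} is a function $w\in C(J;\W)$ with $w=\GG(\cdot)\zeta+w_u+\GG*f(\cdot,w)$.

\begin{lem}\label{lemK}
The closure $\mathcal K$ of $\{\GG(\cdot)\zeta+\GG*h:h\in\mathrm L^1(J;\W),\ \|h(t)\|\le\gamma(t)\text{ a.e.}\}$ in $C(J;\W)$ is convex and compact.
\end{lem}
\begin{proof}
Convexity is clear. The part $t-s<\delta$ of the convolution is uniformly small as $\delta\to0$. On $[\delta,T]$ the family $\GG$ is norm continuous, so it is a uniform limit of step functions whose values are compact operators. This gives equicontinuity and pointwise relative compactness, and the Arzel\`a--Ascoli theorem applies.
\end{proof}

\section{Controllability of systems}\label{Control}
Fix $I=[\tau,T]$ with $0<\tau<T$. A control $u\in\mathrm L^2(J;\UU)$ is \emph{admissible} if it vanishes outside a given set $J_0$. We consider two cases: either $J_0=J$, or $J_0$ is a nonempty open subinterval of $(0,\tau)$.

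\begin{Def}
The system \eqref{SEq} has the \emph{tracking property} if, for all $\zeta\in\W$, $y\in C(I;\W)$ and $\varepsilon>0$, there are an admissible control and a corresponding mild solution such that $\|w(t)-y(t)\|<\varepsilon$ for every $t\in I$.
\end{Def}

If $\nu=p/q$ in lowest terms, let $q^*=q$ when $J_0=J$, and $q^*=q-1$ when $J_0\subset(0,\tau)$. If $\nu$ is irrational, let $q^*=\infty$. The rank condition is
\begin{itemize}
\item[\textbf{\textit{(R)}}] $\operatorname{Span}\{\A^{-j}\B\UU:j\in\mathbb N,\ 1\le j\le q^*\}$ is dense in $\W$.
\end{itemize}

\subsection{Linear control problem}
\begin{theorem}\label{thmlin}
Assume \textbf{\textit{(A)}}. The restrictions $w_u|_I$, with $u$ admissible, are dense in $C(I;\W)$ if and only if \textbf{\textit{(R)}} holds.
\end{theorem}
\begin{proof}
\textbf{Step (1):} Assume \textbf{\textit{(R)}}, and let $\ell\in C(I;\W)^*$ annihilate all these restrictions. Define an entire function $F$ with values in $\W^*$ by $\langle F(\lambda),x\rangle=\ell(e^{\lambda\cdot}x)$. Fix $v\in\UU$. The function $s\mapsto\ell(\GG(\cdot-s)\B v)$ is analytic on $(-\infty,\tau)$ and vanishes on $J_0\cap(0,\tau)$, so it vanishes identically. For large real $\lambda$,
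$$e^{\lambda t}\widehat\GG(\lambda)\B v=\int_{-\infty}^0e^{\lambda s}\GG(t-s)\B v\dd s+w_{e^{\lambda\cdot}v}(t).$$
Applying $\ell$ and using \eqref{Ghat}, we obtain
\begin{equation}\label{mono}
\big\langle F(\lambda(\sigma)),z(\sigma)(z(\sigma)-\A)^{-1}\B v\big\rangle=\lambda(\sigma)H_v(\lambda(\sigma))
\end{equation}
for large real $\sigma$. Here $H_v(\lambda)=\ell(w_{e^{\lambda\cdot}v})$ is entire, and $H_v=0$ if $J_0=J$.

Let $\mathcal Z$ consist of the poles of $z(\cdot)$ and the points which $z(\cdot)$ maps into the spectrum of $\A$. This set is closed and countable, so its complement is connected. Thus \eqref{mono} holds for all $\sigma\notin\mathcal Z$. Take $\sigma\notin\mathcal Z+2\pi i\mathbb Z$ with $\lambda=\lambda(\sigma)\ne0$, and write $z_k=z_k(\sigma)$. Since $z(z-\A)^{-1}=\mathrm I+\A(z-\A)^{-1}$, the function
$$\psi(z)=\langle F(\lambda),\A(z-\A)^{-1}\B v\rangle$$
takes the same value at all the points $z_k$.

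\smallskip\noindent\textbf{Step (2):} Suppose that $\nu$ is irrational. If $\operatorname{Re}\sigma$ is sufficiently negative, the infinitely many points $z_k$ lie in a compact subset of a disc on which $\psi(z)=-\sum_{j\ge0}z^j\langle F(\lambda),\A^{-j}\B v\rangle$. Hence $\psi$ is constant. Since $v$ is arbitrary, \textbf{\textit{(R)}} gives $F(\lambda)=0$.

Suppose that $\nu=p/q$. Put $R_k=(z_k-\A)^{-1}$ for $0\le k<q$. The operator $S=\prod_k(\A R_k)$ is bounded and invertible. For $0\le i\le q-2$, partial fractions give
$$\A^i\prod_kR_k=\sum_kc_{ik}R_k,\qquad\sum_kc_{ik}=0.$$
Therefore $\langle F(\lambda),S\A^{i+1-q}\B v\rangle=\sum_kc_{ik}\psi(z_k)=0$. This means that $S^*F(\lambda)$ annihilates $\A^{-j}\B\UU$ for $1\le j\le q-1$. If $J_0=J$, then \eqref{mono} gives $\langle F(\lambda),R_k\B v\rangle=0$ for every $k$. The partial fraction identity with $i=0$ then adds the case $j=q$. Again \textbf{\textit{(R)}} gives $F(\lambda)=0$.

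In both cases $F$ has uncountably many zeros, so $F\equiv0$. Thus $\ell$ annihilates all $\W$-valued polynomials, and $\ell=0$.

\smallskip\noindent\textbf{Step (3):} Conversely, let $x^*\ne0$ annihilate the span in \textbf{\textit{(R)}}. If $\nu$ is irrational, $x^*$ annihilates $(z-\A)^{-1}\B\UU$ for $z$ near zero, hence for all $z\in\rho(\A)$. Then $\langle x^*,w_u(t)\rangle=0$ for every $u$ and $t$.

If $\nu=p/q$, put $\mathcal M=\A^{-1}\partial_t-\mathrm I$ and $\mathcal N=\kappa*$. These operators commute, and $(\partial_t+\beta)^p\mathcal N^q=\alpha^q$. From \eqref{weak} we get
$$\big[(\partial_t+\beta)^p\mathcal M^q-\alpha^q\big]w_u=(\partial_t+\beta)^p\sum_{j=0}^{q-1}\mathcal M^j\mathcal N^{q-1-j}\A^{-1}\B u.$$
The functional $x^*$ annihilates the terms with $j\le q-2$. If $J_0=J$, it also annihilates the term with $j=q-1$. If $J_0\subset(0,\tau)$, that term vanishes on $(\tau,T)$ because it is local in time. So, for every $\chi\in C_c^\infty(\tau,T)$, the continuous functional
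$$w\longmapsto\big\langle x^*\big[(\partial_t+\beta)^p\mathcal M^q-\alpha^q\big]w,\chi\big\rangle$$
annihilates all admissible $w_u|_I$. It is nonzero for some $\chi$, because the leading coefficient $x^*\A^{-q}$ is nonzero.
\end{proof}

\subsection{Semilinear control problem}
\begin{theorem}\label{thmsemi}
Assume \textbf{\textit{(A)}}, \textbf{\textit{(F1)}} and \textbf{\textit{(F2)}}. Then \eqref{SEq} has the tracking property if and only if \textbf{\textit{(R)}} holds.
\end{theorem}
\begin{proof}
Assume \textbf{\textit{(R)}}. Cover the set $\mathcal K$ of Lemma \ref{lemK} by finitely many open balls of radius $\varepsilon/2$ with centres $h_i$, and let $(\pi_i)$ be a subordinate partition of unity. Theorem \ref{thmlin} gives admissible controls $u_i$ with $\|h_i+w_{u_i}-y\|_{C(I;\W)}<\varepsilon/2$. Put $u(h)=\sum_i\pi_i(h)u_i$. Then
$$\|h+w_{u(h)}-y\|_{C(I;\W)}<\varepsilon\quad\text{for all }h\in\mathcal K.$$
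The map $h\mapsto\GG(\cdot)\zeta+\GG*f(\cdot,h+w_{u(h)})$ sends $\mathcal K$ into itself, and it is continuous by dominated convergence. By Schauder's theorem it has a fixed point $h$. The function $h+w_{u(h)}$ is the required mild solution.

If \textbf{\textit{(R)}} fails, some nonzero $\ell\in C(I;\W)^*$ annihilates all admissible $w_u|_I$. For fixed $\zeta$, it is bounded on $\mathcal K$ and hence on the set of mild solutions. That set is therefore not dense.
\end{proof}

\begin{rem}
(i) If $\dim\W=n$ and $q^*<\infty$, condition \textbf{\textit{(R)}} reads $\operatorname{rank}[\B,\A\B,\dots,\A^{q^*-1}\B]=n$. With $J_0=J$, a controllable single-input system thus tracks every curve exactly when $\nu$ is irrational or has denominator at least $n$.

(ii) For irrational $\nu$, Step (3) above shows that approximate controllability of the linear part at time $T$ implies \textbf{\textit{(R)}}. Under \textbf{\textit{(A)}}, \textbf{\textit{(F1)}} and \textbf{\textit{(F2)}}, the linear hypothesis from which \cite{AP} obtains approximate control of $w(T)$ therefore gives approximate control of all of $w|_I$.
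\end{rem}

\section{Application}\label{Appl}
Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with smooth boundary, and let $\omega\subset\Omega$ be nonempty and open.

\begin{Ex}\label{ex1}
Consider
\begin{equation}\label{heat}
\left\{
\begin{aligned}
&\partial_tw=\Delta w+\kappa*\Delta w+\mathbf 1_\omega u+f(t,w)&&\text{in }(0,T)\times\Omega,\\
&w=0\ \text{ on }(0,T)\times\partial\Omega,\qquad w(0)=\zeta.
\end{aligned}
\right.
\end{equation}
Take $\W=\mathrm L^r(\Omega)$ and $\UU=\mathrm L^r(\omega)$ with $1<r<\infty$. The Dirichlet Laplacian satisfies \textbf{\textit{(A)}}. Suppose that $x^*$ annihilates $\A^{-j}\B\UU$ for every $j\ge1$. Then $(z-\A^*)^{-1}x^*$ vanishes on $\omega$ for all $z\in\rho(\A)$. Its residues are analytic eigenfunctions vanishing on $\omega$, so they are zero and $x^*=0$. Hence, for irrational $\nu$ and under \textbf{\textit{(F1)}}--\textbf{\textit{(F2)}}, the system \eqref{heat} has the tracking property, even with controls acting only in a short interval before the window.
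\end{Ex}

We now estimate the size of the controls. Let $r=2$, $f=0$ and $\zeta=0$. Let $\V=\mathrm H^1(I;\mathrm L^2(\Omega))\cap\mathrm L^2(I;\mathrm H_0^1(\Omega))$ carry the norm of $\mathrm H^1((\tau,T)\times\Omega)$. The \emph{cost of tracking} is
$$\mathcal C(\varepsilon)=\sup_{\|y\|_\V\le1}\inf\big\{\|u\|_{\mathrm L^2(J\times\omega)}:u\text{ admissible},\ \|w_u-y\|_{\mathrm L^2(I\times\Omega)}\le\varepsilon\big\},$$
where $\inf\emptyset=\infty$. Recall $b_K$ and $X_K$ from \eqref{defX}. They are infinite exactly when $\nu$ is rational with denominator at most $K$.

We fix $\nu_0>0$ and assume $\nu\in[\nu_0,1)$. In this section, the positive constants $c$, $C$, $K_0$ depend only on $\Omega,\omega,\alpha,\beta,\tau,T,J_0$ and $\nu_0$. They may change from line to line.

\begin{theorem}\label{thmcost}
Suppose that $\Omega\setminus\overline\omega\ne\emptyset$. For either choice of $J_0$, every $\nu\in[\nu_0,1)$ and every integer $K\ge K_0$,
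\begin{align}
\log\mathcal C(C/K)&\le X_K(\log X_K)^C,\label{upper}\\
\log\mathcal C(c/K)&\ge cX_K.\label{lower}
\end{align}
\end{theorem}

\begin{cor}\label{corarith}
Under the assumptions of Theorem \ref{thmcost}, the following hold.
\begin{itemize}
\item[(a)] If $\nu=p/q$ in lowest terms, then
$$\frac cq\le\sup_{\|y\|_\V\le1}\ \inf_{u\text{ admissible}}\|w_u-y\|_{\mathrm L^2(I\times\Omega)}\le\frac Cq.$$
\item[(b)] If $\nu$ is irrational, then
$$\limsup_{\varepsilon\to0}\frac{\log\log\mathcal C(\varepsilon)}{\log(1/\varepsilon)}=\max\{3,1+\eta(\nu)\},\qquad\eta(\nu)=\limsup_{k\to\infty}\frac{\log\log(1/\nz{k\nu})}{\log k}.$$
Every value in $[3,\infty]$ occurs.
\item[(c)] If $\sup_Kb_K<\infty$, then $c\varepsilon^{-3}\le\log\mathcal C(\varepsilon)\le\varepsilon^{-3}|\log\varepsilon|^C$ for all sufficiently small $\varepsilon$. This covers almost every $\nu$ and every algebraic irrational $\nu$.
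\end{itemize}
\end{cor}

\subsection{The upper bound}
The following lemma propagates smallness from a short piece of the curve \eqref{curve} to a large bidisc.

\begin{lem}\label{lemcurve}
Let $C_0\ge1$. There is $c_1\in(0,1/2)$ such that the following holds for all large $K$, with $c_1$ and the threshold for $K$ depending only on $C_0,\alpha,\beta,\nu_0$. Suppose that $X=X_K<\infty$, and put $N=c_1K$. Let $\Psi$ be entire on $\mathbb C^2$ and satisfy
\begin{align}
|\Psi(\lambda,z)|&\le\exp\big(C_0(N+|\lambda|+|z|/N)\big)&&\text{on }\mathbb C^2,\label{growth}\\
|\Psi(\lambda(\sigma),z(\sigma))|&\le\exp(-X\log^4X)&&\text{for }\sigma\in[\log X-1,\log X+1].\label{small}
\end{align}
Then $|\Psi(\lambda,z)|\le e^{-N}$ for $|\lambda|\le N$ and $|z|\le N^2$.
\end{lem}
\begin{proof}
Steps (1)--(3) use only $\sqrt K\le N\le K$, so their constants do not depend on $c_1$. Put $h(\sigma)=\Psi(\lambda(\sigma),z(\sigma))$. Choose $\sigma_0>0$ such that $\alpha e^{-\nu_0\sigma_0}\le1/2$ and $\alpha e^{\nu_0\sigma_0}\ge2$. If $\beta>0$, require also $e^{-\sigma_0}\le\beta/2$.

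\smallskip\noindent\textbf{Step (1):} On the disc with diameter $[\sigma_0,\log X+2]$ we have $|z(\sigma)|\le2|\lambda(\sigma)|\le CX$, and so $|h|\le e^{CX}$. Lemma \ref{lemtwo}(a) and \eqref{small} give $|h|\le\exp(-cX\log^2X)$ on $[\sigma_0+1,\sigma_0+3]$.

On the fixed rectangle $|\operatorname{Re}\sigma|<\sigma_0+4$, $|\operatorname{Im}\sigma|<1$, we have $|z(\sigma)|\le|\lambda(\sigma)|\le C$, and so $|h|\le e^{CK}$. A fixed chain of discs in this rectangle gives
$$|h|\le\exp(-cX\log^2X)\quad\text{on }S_1,$$
where $S_t$ denotes the segment $[-\sigma_0-3t,-\sigma_0-t]$.

\smallskip\noindent\textbf{Step (2):} On the half-plane $\Pi=\{\operatorname{Re}\sigma<-\sigma_0\}$ we have $|z(\sigma)|\le|\lambda(\sigma)|\le1+\beta$ and $|h|\le e^{CK}$. Lemma \ref{lemtwo}(a), applied in $\Pi$, yields
\begin{equation}\label{sheets}
|h(\sigma+2\pi ik)|\le\exp\big(-c(K^2+Kb_K)\log^2X\big)\quad\text{for }\sigma\in S_K,\ 0\le k\le K.
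\end{equation}
For $0\le j\le K$, consider the divided differences
$$h_j(\sigma)=\frac1{2\pi i}\int_{|z|=\beta+2}\frac{\Psi(\lambda(\sigma),z)\dd z}{\prod_{k=0}^j(z-z_k(\sigma))}=\sum_{k=0}^j\frac{h(\sigma+2\pi ik)}{\prod_{0\le l\le j,\,l\ne k}(z_k(\sigma)-z_l(\sigma))}.$$
The integral shows that $h_j$ is holomorphic in $\Pi$ and bounded there by $e^{CK}$, with no small divisor involved.

For $\sigma\in S_K$ we have $|\lambda(\sigma)|\ge e^\sigma$, and \eqref{curve} gives $|z_k(\sigma)-z_l(\sigma)|\ge e^{-CK}\nz{(k-l)\nu}$. By Lemma \ref{lemdiv}, each denominator in the sum has modulus at least $\exp(-CK^2-2Kb_K)$. Hence \eqref{sheets} implies $|h_j|\le\exp(-cK^2\log^2X)$ on $S_K$. Applying Lemma \ref{lemtwo}(a) to $h_j$, now from $S_K$ back to $S_1$, we obtain
\begin{equation}\label{divided}
|h_j|\le\exp(-cK\log^2X)\quad\text{on }S_1,\qquad0\le j\le K.
\end{equation}

\smallskip\noindent\textbf{Step (3):} For $\sigma\in S_1$ and $|z|\le1$, Newton's interpolation formula reads
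$$\Psi(\lambda(\sigma),z)=\sum_{j=0}^Kh_j(\sigma)\prod_{k<j}(z-z_k)+\frac1{2\pi i}\int_{|z'|=K^{3/2}}\frac{\Psi(\lambda(\sigma),z')}{z'-z}\prod_{k=0}^K\frac{z-z_k}{z'-z_k}\dd z'.$$
By \eqref{growth}, the last term is at most $e^{CK}K^{-3K/2}$. Together with \eqref{divided}, this gives $|\Psi(\lambda(\sigma),z)|\le e^{-K\log K}$. The set $\lambda(S_1)$ is a fixed segment. A fixed chain of discs in the variable $\lambda$ therefore gives
$$|\Psi(\lambda,z)|\le e^{-cK\log K}\quad\text{for }|\lambda|\le1,\ |z|\le1.$$

\smallskip\noindent\textbf{Step (4):} For such $\lambda$ and $z$, apply Hadamard's three-circle theorem to $t\mapsto\Psi(t\lambda,t^2z)$ with radii $1$, $N$ and $2N$. Since $2N\le K$,
$$\log|\Psi(N\lambda,N^2z)|\le7C_0N-cK\log K\,\frac{\log2}{\log(2N)}\le7C_0N-cK\log2.$$
This is at most $-N$ if $c_1$ is small enough.
\end{proof}

We also use the classical cost of null control for the heat equation without memory \cite{FZ,FI}. For $0<\delta\le1$ and $x\in\mathrm L^2(\Omega)$, there is $v\in\mathrm L^2(0,\delta;\UU)$ with
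\begin{equation}\label{null}
\int_0^\delta e^{s\A}\B v(s)\dd s=e^{\delta\A}x,\qquad\|v\|\le e^{C/\delta}\|x\|.
\end{equation}

\begin{proof}[Proof of \eqref{upper}]
We may assume that $X=X_K<\infty$.

\smallskip\noindent\textbf{Step (1):} For $g\in\mathrm L^2(I\times\Omega)$ and $s<T$, put $\varphi(s)=\int_{I\cap(s,\infty)}\GG(t-s)g(t)\dd t$. Since $\GG(t)$ is self-adjoint, $\langle w_u,g\rangle=\langle u,\B^*\varphi\rangle$. By the Hahn--Banach theorem, $\mathcal C(\varepsilon)\le M$ if and only if
\begin{equation}\label{dual}
\|g\|_{\V^*}\le\varepsilon\|g\|_{\mathrm L^2}+M\|\varphi\|_{\mathrm L^2(J_0\times\omega)}\quad\text{for all }g.
\end{equation}
Let $M=\exp(X\log^{C_*}X)$, with $C_*$ to be chosen. It suffices to prove $\|g\|_{\V^*}\le C/K$ under the assumptions
$$\|g\|_{\mathrm L^2}=1,\qquad\|\varphi\|_{\mathrm L^2(J_0\times\omega)}\le1/M.$$

\smallskip\noindent\textbf{Step (2):} By Lemma \ref{lemG}, $\varphi$ is holomorphic for $|\arg(\tau-s)|<\theta_0$, with $\|\varphi(s)\|\le Ce^{C|s|}$. Its derivative is bounded on a fixed compact subinterval of $J_0\cap(0,\tau)$, so $\|\B^*\varphi\|\le CM^{-1/2}$ there. Put $T_1=\log^5X$. We can join this subinterval to any point of $[-T_1,0]$ by a chain of $O(\log T_1)$ discs in the sector, with geometrically increasing radii. Lemma \ref{lemtwo}(a) loses a fixed factor in the exponent at each disc. Thus
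$$\|\B^*\varphi(s)\|\le\exp\big(CT_1-T_1^{-C}\log M\big)\quad\text{for }-T_1\le s\le0.$$
Define the entire functions
$$F(\lambda)=\int_Ie^{\lambda t}g(t)\dd t,\qquad H(\lambda)=\int_0^Te^{\lambda s}\varphi(s)\dd s.$$
Both have norm at most $Ce^{T|\lambda|}$. For large real $\lambda$, Fubini's theorem gives $\widehat\GG(\lambda)F(\lambda)-H(\lambda)=\int_{-\infty}^0e^{\lambda s}\varphi(s)\dd s$. Splitting this integral at $-T_1$ and choosing $C_*$ large, we get
\begin{equation}\label{tail}
\big\|\B^*\big(\widehat\GG(\lambda)F(\lambda)-H(\lambda)\big)\big\|\le\exp(-cX\log^5X)\quad\text{for }X/4\le\lambda\le3X.
\end{equation}

\smallskip\noindent\textbf{Step (3):} Let $(e_n)$ be an orthonormal basis with $\A e_n=-\mu_ne_n$. Let $1\le N\le K$ and $\mu_n\le N^2$. Apply \eqref{null} with $\delta=1/N$ and $x=e^{\delta\mu_n}e_n$, and set
$$V(z)=\int_0^\delta e^{sz}v(s)\dd s,\qquad Z(z)=\int_0^\delta\!\!\int_0^se^{(s-s')z}e^{s'\A}\B v(s)\dd s'\dd s.$$
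These functions are entire, have norm at most $e^{CN+|z|/N}$, and satisfy
\begin{equation}\label{bezout}
\B V(z)=e_n+(z-\A)Z(z).
\end{equation}
Put
$$\Psi(\lambda,z)=z\big\langle e_n+(z+\mu_n)Z(z),F(\lambda)\big\rangle-\lambda(z+\mu_n)\big\langle\B V(z),H(\lambda)\big\rangle.$$
This function is entire and satisfies \eqref{growth} with $C_0$ independent of $N$ and $n$. We now take $N=c_1K$ as in Lemma \ref{lemcurve}. If $(\lambda,z)=(\lambda(\sigma),z(\sigma))$ with $\sigma$ real and large, then \eqref{Ghat} and \eqref{bezout} give
$$\Psi(\lambda,z)=\lambda(z+\mu_n)\big\langle V(z),\B^*\big(\widehat\GG(\lambda)F(\lambda)-H(\lambda)\big)\big\rangle.$$
So \eqref{tail} implies \eqref{small}. Since $\Psi(\lambda,-\mu_n)=-\mu_n\langle e_n,F(\lambda)\rangle$, Lemma \ref{lemcurve} yields
\begin{equation}\label{modes}
|\langle e_n,F(\lambda)\rangle|\le Ce^{-N}\quad\text{for }|\lambda|\le N,\ \mu_n\le N^2.
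\end{equation}

\smallskip\noindent\textbf{Step (4):} Let $g_{jn}$ be the coefficients of $g$ in the orthonormal basis obtained from $\cos(\xi_j(t-\tau))e_n$, where $\xi_j=\pi j/(T-\tau)$ and $j\ge0$. Then
$$\|g\|_{\V^*}^2=\sum_{j,n}\frac{|g_{jn}|^2}{1+\xi_j^2+\mu_n}.$$
There are $O(N^{d+1})$ pairs with $\xi_j\le N$ and $\mu_n\le N^2$. For these pairs, $|g_{jn}|\le Ce^{-N}$ by \eqref{modes} with $\lambda=\pm i\xi_j$. The other pairs contribute at most $N^{-2}$. Hence $\|g\|_{\V^*}\le C/K$.
\end{proof}

\subsection{The lower bound}
We show that, unless the control is very large, the state almost satisfies a differential equation of order $O(K)$ away from $\omega$. Fix a closed cube $Q\subset(\tau,T)\times(\Omega\setminus\overline\omega)$ of side $4a$, with $a\le1$.

For $\theta\in\mathbb C$, let $\D^\theta$ be convolution in time with the distribution $t_+^{-\theta-1}/\Gamma(-\theta)$. On distributions supported in $t\ge0$ these operators form a group, and $\D^1=\partial_t$. Put $v=e^{\beta t}w_u$ and $\mathcal L=\partial_t-\beta-\Delta$. On $(-\infty,T)\times(\Omega\setminus\overline\omega)$, equation \eqref{weak} becomes $\mathcal Lv=\alpha\D^{-\nu}\Delta v$. By iteration,
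\begin{equation}\label{local}
\D^{j-k\nu}\Delta^{n_0}v=\alpha^{-k}\partial_t^j\mathcal L^k\Delta^{n_0-k}v\qquad\text{for integers }j\ge0,\ 0\le k\le n_0.
\end{equation}
Thus the fractional derivatives of $\Delta^{n_0}v$ of orders $j-k\nu$ are local expressions in $v$.

Let $K\ge K_0$, $K\le n_0\le6K$ and $L\ge K^2$ be integers. Let $\chi$ be the test function of Lemma \ref{lemtest} with $n=18K$ and $m=10L$, and put $\Lambda=10L/a$. For $|\theta|\le4L$, define the holomorphic function
$$E(\theta)=\Lambda^{-\theta}\langle\D^\theta\Delta^{n_0}v,\chi\rangle:=\Lambda^{-\theta}\big\langle\D^{\theta-5L}v,(-\partial_t)^{5L}\Delta^{n_0}\chi\big\rangle.$$
Since $\chi\in\mathrm H^{10L}$ is supported in $Q$, it may be used as a test function in each instance of \eqref{local} below.

\begin{lem}\label{lemorder}
There is a constant $C_1$ with the following property. Suppose that $b_K<\infty$, that $\Theta$ is an integer with $C_1L/K^2\le\Theta\le L/2$, and that
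\begin{equation}\label{apriori}
\|u\|_{\mathrm L^2(J\times\omega)}\le e^L,\qquad\|v\|_{\mathrm L^2(Q)}\le2.
\end{equation}
Then
\begin{itemize}
\item[(a)] $|E(\theta)|\le L^{CK}e^{2Kb_K+K\Theta}$ for $|\theta|\le2$;
\item[(b)] there are points $\theta_i=j_i-k_i\nu\in[0,2\Theta)$, with $j_i\ge0$ and $1\le k_i\le K$, and real numbers $\ell_i$, all independent of $u$, such that
$$\Big|E(\Theta)-\sum_i\ell_iE(\theta_i)\Big|\le L^{CK}e^{2Kb_K-K\Theta}.$$
\end{itemize}
\end{lem}
\begin{proof}
\textbf{Step (1):} Let $|\theta|\le4L$ and $x=5L-\operatorname{Re}\theta\ge1$. We use the inequalities $|\Gamma(x+iy)|\ge\Gamma(x)e^{-\pi|y|/2}$ and $\Gamma(x)\ge s^{x-1}e^{-s}$ for $s>0$. Together with Lemma \ref{lemtest} and $\sup_t\|v(t)\|\le Ce^L$, they give
\begin{equation}\label{Eglobal}
|E(\theta)|\le L^{CK}e^{(1+2\pi)L}\frac{(\Lambda T)^x}{\Gamma(x)}\le e^{CL}.
\end{equation}
Call a point of $[0,2L]$ a \emph{node} if it has the form $j-k\nu$ with $j\in\mathbb Z$ and $1\le k\le K$. The nodes form $K$ disjoint arithmetic progressions of step one. At a node $\theta$ we have $0\le j\le\theta+K$. So \eqref{local} and the second bound in \eqref{apriori} give
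\begin{equation}\label{Enodes}
|E(\theta)|\le L^{CK}\quad\text{at every node}.
\end{equation}

\smallskip\noindent\textbf{Step (2):} Let $Y=\max\{1,\max_{[\Theta,L]}|E|\}$. By \eqref{Eglobal} and Lemma \ref{lemtwo}(b), if $C_1$ is large enough, then
\begin{equation}\label{near}
|E(\theta)|\le Ye^{C\sqrt{L\Theta}}\le Ye^{K\Theta}\quad\text{whenever }\operatorname{dist}(\theta,[\Theta,L])\le4\Theta.
\end{equation}
Fix $\theta_*\in[\Theta,L]$, and interpolate $E$ at the $2K\Theta$ nodes $\theta_i=j_i-k_i\nu$ in $[\theta_*-\Theta,\theta_*+\Theta)$. Hermite's remainder formula on the circle $|\theta-\theta_*|=4\Theta$ gives
\begin{equation}\label{interp}
\Big|E(\theta_*)-\sum_i\ell_iE(\theta_i)\Big|\le3^{-2K\Theta}Ye^{K\Theta}\le Ye^{-K\Theta},\qquad\ell_i=\prod_{l\ne i}\frac{\theta_*-\theta_l}{\theta_i-\theta_l}.
\end{equation}

We estimate $\ell_i$ one progression at a time. The distances from $\theta_*$ to the $2\Theta$ points of the $k$th progression are at most $1,1,2,2,\dots,\Theta,\Theta$. Their distances from $\theta_i$, in increasing order, are at least
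$$\nz{(k-k_i)\nu},\ \tfrac12,\ 1,\ 1,\ 2,\ 2,\ \dots,\ \Theta-1,\ \Theta-1,$$
and the first of these is omitted from the product when $k=k_i$. By Lemma \ref{lemdiv},
$$|\ell_i|\le(2\Theta^2)^K\prod_{k\ne k_i}\nz{(k-k_i)\nu}^{-1}\le L^{CK}e^{2Kb_K}.$$

\smallskip\noindent\textbf{Step (3):} If $Y>1$, choose $\theta_*$ with $|E(\theta_*)|=Y$. The remainder in \eqref{interp} is at most $Y/2$, so \eqref{Enodes} gives $Y\le L^{CK}e^{2Kb_K}$. This bound is trivial if $Y=1$. Now (a) follows from \eqref{near}, and (b) follows from \eqref{interp} with $\theta_*=\Theta$.
\end{proof}

\begin{proof}[Proof of \eqref{lower}]
We shall construct differential operators $P(\partial)$ with real constant coefficients. Note that the symbol of $\mathcal L$ vanishes at $\xi_*=(1+\beta,1,0,\dots,0)$, where the symbol of $\Delta$ equals $1$.

\smallskip\noindent\textbf{Case 1:} $b_K\le K/4$. Take $n_0=\Theta=K$ and $L=\lfloor K^3/C_1\rfloor$. With the data of Lemma \ref{lemorder}(b), let
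$$P(\partial)=\partial_t^K\Delta^K-\sum_i\ell_i\Lambda^{K-\theta_i}\alpha^{-k_i}\partial_t^{j_i}\mathcal L^{k_i}\Delta^{K-k_i}.$$
Its degree is at most $5K$. Since every $k_i\ge1$, we have $P(\xi_*)=(1+\beta)^K\ge1$. Under \eqref{apriori}, the identity \eqref{local} and Lemma \ref{lemorder}(b) give, for large $K$,
\begin{equation}\label{almost}
|\langle P(\partial)v,\chi\rangle|\le e^{-K^2/4}.
\end{equation}

\smallskip\noindent\textbf{Case 2:} $K/4<b_K<\infty$. Choose integers $1\le k\le K$ and $0\le j\le k$ such that $\delta=j-k\nu$ satisfies $|\delta|=e^{-kb_K}$. Take
$$s=\lceil5K/k\rceil,\qquad n_0=sk,\qquad\Theta=\lceil b_K\rceil,\qquad L=\lfloor K^2b_K/C_1\rfloor,$$
and let
$$P(\partial)=\big(\alpha^{-k}\partial_t^j\mathcal L^k-\Delta^k\big)^s.$$
Then $5K\le n_0\le6K$, the degree of $P$ is at most $18K$, and $|P(\xi_*)|=1$. By \eqref{local}, $\langle P(\partial)v,\chi\rangle$ is the $s$th forward difference of $\theta\mapsto\Lambda^\theta E(\theta)$ at $0$, with step $\delta$. For large $K$ we have $s|\delta|\le1$. Under \eqref{apriori}, Cauchy's estimate and Lemma \ref{lemorder}(a) give
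$$|\langle P(\partial)v,\chi\rangle|\le s!\,|\delta|^s\Lambda^2\max_{|\theta|\le2}|E(\theta)|\le L^{CK}e^{-2Kb_K}.$$
Since $\log L\le C\log b_K$ and $b_K>K/4$, the estimate \eqref{almost} again holds for large $K$.

\smallskip
In both cases $L\ge cX_K$. Put $g=P(-\partial)\chi$ and $y=e^{-\beta t}g/\|g\|_{\mathrm L^2}$. These functions do not depend on $u$. Lemma \ref{lemtest} gives $\|g\|_{\mathrm L^2}\ge e^{-CK}$ and $\|y\|_\V\le C_2K$. Suppose that
$$\|u\|\le e^L,\qquad\|w_u-y\|_{\mathrm L^2(I\times\Omega)}\le e^{-\beta T}/2.$$
Then $v$ is within $1/2$ of $g/\|g\|$ in $\mathrm L^2(Q)$. Hence \eqref{apriori} holds, and
$$\langle P(\partial)v,\chi\rangle=\langle v,g\rangle\ge\|g\|/2\ge e^{-CK}.$$
This contradicts \eqref{almost} for large $K$. Dividing $y$ by $C_2K$, we conclude that $\mathcal C(c/K)\ge e^L/(C_2K)$, which proves \eqref{lower} in these cases.

\smallskip\noindent\textbf{Case 3:} $b_K=\infty$, that is, $\nu=p/q$ with $q\le K$. By \eqref{local}, the operator $P(\partial)=\alpha^{-q}\partial_t^p\mathcal L^q-\Delta^q$ annihilates $v$ near $Q$ for every control. Apply Lemma \ref{lemtest} with $n=3q$, and define $g$ and $y$ as above. Then $\|y\|_\V\le Cq$, while $\langle v,g\rangle=0$ gives $\|w_u-y\|\ge e^{-\beta T}$ for every $u$. Hence $\mathcal C(c/K)\ge\mathcal C(c/q)=\infty$. This argument does not require $q$ to be large.
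\end{proof}

\begin{proof}[Proof of Corollary \ref{corarith}]
The lower bound in (a) was obtained in Case 3. The upper bound follows from \eqref{upper} with $K=q-1$ if $q>K_0$, and by taking $u=0$ otherwise.

For irrational $\nu$, the definition of $b_K$ gives $\limsup\log b_K/\log K=\max\{0,\eta(\nu)-1\}$. Thus $\limsup\log X_K/\log K=\max\{3,1+\eta(\nu)\}$. Since $\mathcal C$ is nonincreasing, the formula in (b) follows from Theorem \ref{thmcost}. Any value $\eta\in[2,\infty]$ is obtained from a continued fraction whose denominators satisfy $\log\log q_{n+1}/\log q_n\to\eta$.

If $b_K$ is bounded, then $K^3\le X_K\le2K^3$ for large $K$, which gives (c). Boundedness holds whenever $\nz{k\nu}$ is bounded below by a constant times a negative power of $k$. This is true for almost every $\nu$ and, by Liouville's theorem, for algebraic irrationals.
\end{proof}

\begin{rem}
Let $J_0\subset(0,\tau)$ and reverse time. Then $\varphi$ is the temperature produced by a general space-time source $g$, measured in $\omega$ after the source has stopped. Suppose that $\sup_Kb_K<\infty$, $\|g\|_{\mathrm L^2}\le1$ and $\|\varphi\|_{\mathrm L^2(J_0\times\omega)}\le\delta$, with $\delta$ small. By \eqref{dual} and Corollary \ref{corarith}(c),
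$$\|g\|_{\V^*}\le|\log\delta|^{-1/3}(\log|\log\delta|)^C,$$
and the exponent $1/3$ cannot be increased.
\end{rem}

\section{Concluding Remarks}
Under assumption \textbf{\textit{(A)}}, each branch of $\widehat\kappa$ contributes one term to a rank condition for tracking the whole state, and one term is lost if the control stops before the window. For the heat equation with a localized control, a rational order $p/q$ allows accuracy of order $1/q$ and no better. An irrational order allows any accuracy, at a cost governed by its rational approximations.

Several points remain open. We have not removed the factor $(\log X_K)^C$ between \eqref{upper} and \eqref{lower}. The cost was estimated only for the linear equation in $\mathrm L^2$, although the rank condition covers semilinear equations in Banach spaces. Finally, our proofs use the exact form of the kernel, and we make no claim for kernels that merely behave like $t^{\nu-1}$ near zero.

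\appendix
\section{}\label{ap}
The first lemma records two standard forms of the two-constants theorem; see \cite{Ran} for the potential theory used. It also holds for Banach-valued functions.

\begin{lem}\label{lemtwo}
\textup{(a)} Let $\mathcal D$ be a disc or a half-plane, and let $\sigma_1,\sigma_2\in\mathcal D$ have distances $d_1,d_2$ from $\partial\mathcal D$. Let $h$ be holomorphic with $|h|\le e^{Y}$ in $\mathcal D$. Suppose that $|h|\le e^{-Y'}$ on a segment of length $d_1$ centred at $\sigma_1$, where $Y,Y'\ge0$. Then, with an absolute constant $c>0$,
$$\log|h(\sigma_2)|\le Y-c\,\frac{d_1d_2}{d_1d_2+|\sigma_1-\sigma_2|^2}\,Y'.$$

\textup{(b)} Let $E$ be holomorphic with $|E|\le e^{C_0L}$ on $|\theta|\le4L$, where $C_0\ge1$. Suppose that $|E|\le Y$ on $[\Theta,L]$, where $Y\ge1$ and $0\le\Theta\le L/2$. Then, with an absolute constant $C$,
$$|E(\theta)|\le Y\exp\Big(CC_0\sqrt{L\operatorname{dist}(\theta,[\Theta,L])}\Big)\quad\text{for }|\theta|\le4L.$$
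\end{lem}
\begin{proof}
(a) Map $\mathcal D$ onto the unit disc by a M\"obius map sending $\sigma_1$ to $0$. The segment becomes an arc through $0$, contained in the closed disc of radius $1/2$, whose diameter is bounded below. Its harmonic measure at a point $\eta$ is therefore at least $c(1-|\eta|^2)$. At the image of $\sigma_2$ we have $1-|\eta|^2\ge d_1d_2/(d_1d_2+|\sigma_1-\sigma_2|^2)$.

(b) The Green function of the complement of $[\Theta,L]$, with pole at infinity, is bounded below by a positive constant on $|\theta|=4L$. It is at most $C(\operatorname{dist}(\theta,[\Theta,L])/L)^{1/2}$. Compare a multiple of it with $\log(|E|/Y)$ by the maximum principle.
\end{proof}

\begin{lem}\label{lemdiv}
If $b_K<\infty$, then $\prod_{k=1}^K\nz{k\nu}^{-1}\le(4K)^Ke^{Kb_K}$.
\end{lem}
\begin{proof}
By Dirichlet's theorem, there are coprime integers $j,l$ with $1\le l\le2K$ and $|l\nu-j|<1/(2K)$. Let $1\le k\le K$. If $l$ does not divide $k$, then $\nz{k\nu}\ge1/(2l)\ge1/(4K)$. If $l$ divides $k$, then $\nz{k\nu}=(k/l)|l\nu-j|\ge e^{-lb_K}$. The latter case occurs for at most $K/l$ values of $k$.
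\end{proof}

\begin{lem}\label{lemtest}
Let $Q\subset\mathbb R^{d+1}$ be a closed cube of side $4a\le4$, with sides parallel to the axes. Let $n\ge1$ and $m\ge2n+d+3$ be integers. There is a real function $\chi$, supported in $Q$, with
$$\|\partial^\iota\chi\|_{\mathrm L^2}\le C(m/a)^{|\iota|+d+1}\quad\text{for all multi-indices }|\iota|\le m,$$
which has the following property. If $P$ is a polynomial of degree at most $n$ with $|P(\xi_*)|\ge1$, where $\xi_*=(1+\beta,1,0,\dots,0)$, then $g=P(-\partial)\chi$ satisfies
$$\|g\|_{\mathrm L^2}\ge e^{-Cn},\qquad\|g\|_{\mathrm H^1}\le Cn\|g\|_{\mathrm L^2}.$$
The constant $C$ depends only on $a$, $d$ and $\beta$.
\end{lem}
\begin{proof}
Centre $Q$ at the origin and put $m_1=2n+d+3$. With $\operatorname{sinc}x=\sin x/x$, define
$$\widehat\chi(\xi)=\prod_{i=0}^d\operatorname{sinc}^{m_1}(a\xi_i/m_1)\operatorname{sinc}^m(a\xi_i/m).$$
Then $\chi$ is a convolution of normalized indicator functions and is supported in $Q$. The derivative bounds follow from Plancherel's theorem and $|\xi_i\operatorname{sinc}(a\xi_i/m)|\le m/a$.

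Write $\xi=m_1\eta/a$ and $P_1(\eta)=P(-im_1\eta/a)$. Let $Y$ be the $\mathrm L^2$ norm of $P_1$ on $[-1,1]^{d+1}$. Expansion in Legendre polynomials gives
$$|P_1(\eta)|\le C^nY(1+|\eta|)^n\quad\text{for }\eta\in\mathbb C^{d+1}.$$
Taking $\eta=ia\xi_*/m_1$, we find $Y\ge e^{-Cn}$. Since $\operatorname{sinc}x\ge e^{-x^2}$ on $[-1,1]$, we have $\widehat\chi\ge e^{-Cn}$ for $\eta\in[-1,1]^{d+1}$. Therefore
$$\int|P_1\widehat\chi|^2\dd\eta\ge e^{-Cn}Y^2,$$
which proves the first estimate for $g$. On the other hand, $|\widehat\chi|\le|\eta|_\infty^{-m_1}$, so for $R\ge1$,
$$\int_{|\eta|_\infty\ge R}|\eta|^2|P_1\widehat\chi|^2\dd\eta\le C^nR^{-2n}Y^2.$$
For a large constant $R$, this is at most $\int|P_1\widehat\chi|^2\dd\eta$. Hence $\int|\eta|^2|P_1\widehat\chi|^2\dd\eta\le C\int|P_1\widehat\chi|^2\dd\eta$, which is the second estimate.
\end{proof}

\end{document}
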